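# The rigidity of basins of attraction for Newton's method and its rational variants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the order of a root-finding iteration can be raised without giving up any starting point. For quadratic polynomials, the cubically convergent Newton–Secant method has the same basins as Newton's method. We show that this case is exceptional. Suppose that two rational maps of degree at least two have a common attracting fixed point, and that its two basins share a component inside one disc meeting the Julia set. Then either that Julia set lies in a circle, or suitable iterates satisfy $F\circ G=F\circ F$ and $G\circ F=G\circ G$. No assumption is made on the critical orbits. Hence, for a polynomial with at least three distinct roots, two locally convergent rational iterations either have identical basins, or each fails on an open set to reach the root found by the other. For degree at least three and simple roots, the only such iterations whose basins contain Newton's are the iterates of Newton's method. If the roots are also real, this remains true when convergence to any root is accepted or, for real iterations, when only real starting points are compared.

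*Keywords:* Nonlinear equation; Newton's method; Cubic convergence; Basin of attraction; Rigidity

## 1. Introduction

An iteration for a polynomial equation

$$p(z)=0 \tag{1.1}$$

is judged by its speed and by the set of starting points from which it succeeds. The standard of comparison is Newton's method, which iterates

$$N(z)=z-\frac{p(z)}{p'(z)}. \tag{1.2}$$

One more value of $p$ gives order three, either by the two-step method

$$T(z)=N(z)-\frac{p(N(z))}{p'(z)} \tag{1.3}$$

or by the Newton–Secant method (see [17])

$$S(z)=z-\frac{p(z)^2}{\big(p(z)-p(N(z))\big)\,p'(z)}. \tag{1.4}$$

Zheng, Bai and Liu [20] proved Kantorovich-type theorems for both. Their condition for (1.3) is stronger than Newton's, but their condition for (1.4) is exactly Newton's. On their quadratic majorant, (1.2) and (1.4) become $w\mapsto w^2$ and $w\mapsto w^3$ in the same coordinate, so the higher order costs no starting point at all. In this paper, we determine when this can happen.

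Basins of different methods have been compared graphically in many papers, such as [16,18]. The topology of the basins of (1.3) was studied in [3,4]. The closest theoretical work concerns maps with a common Julia set. Polynomials were treated in [1]. Levin [9] and Levin and Przytycki [10] treated nonexceptional rational maps that have the same measure of maximal entropy, or that have the same Julia set and no parabolic cycles or rotation domains; see also Ye [19]. Local versions, under further hypotheses, were obtained in [5,8].

Those results assume that the Julia sets or the maximal measures correspond, at least locally. An improved method need not meet that assumption, since it might create new basins where the old method fails. We assume only one common piece of one basin.

Let $f$ be a rational map of degree at least two, with iterates $f^n$ and Julia set $J(f)$. For an attracting fixed point $a$, the *basin* is

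$$B_f(a)=\{z\in\widehat{\mathbb C}: f^n(z)\to a\},\qquad\text{and}\qquad \partial B_f(a)=J(f). \tag{1.5}$$

The component containing $a$ is the *immediate basin*. The *order* of $f$ at $a$ is its local degree there. A *method for $p$* is a rational map for which every root of $p$ is an attracting fixed point. This covers every locally convergent multipoint formula without memory that uses arithmetic operations on $p$ and its derivatives. Lines count as circles, and $D(y,r)$ is the open disc with centre $y$ and radius $r$. We use standard facts on iteration [12] and potential theory [15].

**Lemma 1.1.** *Let $a\ne b$ be attracting fixed points of both $f$ and $g$, and let $W$ be a disc meeting $J(f)$. If $W\cap B_f(c)\subset\overline{B_g(c)}$ for $c=a,b$, then every component of $W\cap B_f(a)$ is a component of $W\cap B_g(a)$.*

**Proof.** The open set $W\cap B_f(a)$ misses $B_g(b)$, so it misses $J(g)=\partial B_g(b)$. Hence it lies in $B_g(a)$. Its boundary points in $W$ belong to $J(f)=\partial B_f(b)$. They therefore lie in $\overline{B_g(b)}$, which is disjoint from $B_g(a)$. □

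By using harmonic measure to magnify the common piece with both maps at once, we prove in Section 2 that it determines the whole basin, unless the Julia set lies in a circle (Theorem 2.1). It follows that no method for a polynomial with at least three distinct roots has strictly larger basins than another (Theorem 2.2). In Section 3, we obtain the complete classification for Newton's method when the roots are simple.

## 2. Rigidity of an attracting basin

Let $U$ be the immediate basin of $a$ for $f$. Choose coordinates with $\infty\in B_f(a)$, so that $J(f)$ is bounded. Let $\beta$ be a Brownian path on the sphere, started at $z_0\in B_f(a)$ and stopped at its first point $x$ in $J(f)$. A *tail* of a path is a terminal part of it, without the endpoint.

Write $\omega_z$ for the harmonic measure of $U$ at $z$, and put $\omega=\omega_a$. Choose $s_0$ with $f^{s_0}(z_0)\in U$. For $s\geqslant s_0$, conformal invariance shows that $f^s\circ\beta$ is a time-changed Brownian path in $U$, started at $f^s(z_0)$ and stopped on $\partial U$. These starting points lie in a compact subset of $U$. By Harnack's inequality,

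$$\mathbb P\{f^s(x)\in E\}\leqslant C\,\omega(E),\qquad s\geqslant s_0. \tag{2.1}$$

**Lemma 2.1.** *There are $C>0$ and $\Lambda>1$ such that, for all $s,t\geqslant0$ and every open set $E$ on which $f^t$ is injective,*

$$\mathbb P\{f^s(x)\in E\}\leqslant C\Lambda^{-t}. \tag{2.2}$$

**Proof.** First let $f$ be injective on $E$, and let $K\subset E\cap\partial U$ be compact. Put

$$u(z)=\omega_z(K),\qquad v(w)=\sum_{z\in U,\ f(z)=w}u(z),$$

counting multiplicities. Since $f:U\to U$ is proper, $v$ is bounded and harmonic.

Let $w\to\xi\in\partial U$. At most one preimage of $w$ lies in $E$, and $u$ tends to zero at regular boundary points outside $K$. Thus, for $\xi$ outside a polar set, $\limsup v(w)$ is at most $1$ if $\xi\in f(K)$, and is $0$ otherwise. The extended maximum principle gives $v(w)\leqslant\omega_w(f(E))$.

The degree of $f$ on $U$ is at least two. So $v(a)\geqslant u(a)+u(a')$ for a fixed $a'\in U$, possibly equal to $a$. By Harnack's inequality, $v(a)\geqslant\Lambda u(a)$, with $\Lambda>1$ independent of $E$ and $K$. Hence $\omega(f(E))\geqslant\Lambda\omega(E)$.

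If $f^t$ is injective on $E$, induction gives $\omega(E)\leqslant\Lambda^{-t}$. For $t\geqslant s_0$, the map $f^{t-s_0}$ is injective on $f^{s_0}(E)$, and (2.2) follows by applying (2.1) to $f^{s+s_0}(x)$. For $t<s_0$, we enlarge $C$. □

The next proof adapts the counting of inverse branches in [6,11] to harmonic measure.

**Lemma 2.2.** *There is $\kappa>0$ with the following property. Let $\varepsilon>0$. For every sufficiently small $r>0$ and all large $n$, with probability at least $1-\varepsilon$,*

(a) *$f^n$ has a holomorphic inverse branch on $D(f^n(x),r)$ taking $f^n(x)$ to $x$, and $|(f^n)'(x)|\geqslant e^{\kappa n}$.*

*Moreover, for every $\rho>0$ there is $\delta>0$ such that, for all large $n$, with probability at least $1-\varepsilon$,*

(b) *the component of $U\cap D(f^n(x),\rho)$ containing a tail of $f^n\circ\beta$ contains a disc of radius $\delta$.*

**Proof.** Fix $\ell\geqslant1$. Let $\Sigma$ consist of $\infty$ and of parallel rays issuing from the finite critical values of $f^\ell$. Since $\omega$ has no atoms, we can choose their direction so that $\omega(\Sigma)=0$. The domain $V=\widehat{\mathbb C}\setminus\Sigma$ is simply connected.

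Suppose that $f^n(x)\in V$, and let $V_t$ be the component of $f^{-t}(V)$ containing $f^{n-t}(x)$. If $f^n$ is not injective on $V_n$, there is $t<n$ such that $f^t:V_t\to V$ is conformal and $V_t$ contains a critical value of $f$. The choice of $\Sigma$ forces $t\geqslant\ell$. For each $t$, there are at most $2\deg f-2$ such components. By (2.2), this event has probability at most

$$C(2\deg f-2)\sum_{t\geqslant\ell}\Lambda^{-t},$$

which is less than $\varepsilon/3$ for a suitable $\ell$.

By (2.1), for small $r$ and $n\geqslant s_0$, the disc $D(f^n(x),r)$ meets $\Sigma$ with probability less than $\varepsilon/3$. We also take $r$ smaller than the distance from $J(f)$ to the forward orbit of $\infty$, so that the inverse branches have no poles.

Put $\kappa=\frac13\log\Lambda$. If the branch exists and $|(f^n)'(x)|<e^{\kappa n}$, then $f^n$ is injective on $D(x,re^{-\kappa n}/4)$ by Koebe's theorem. Cover $J(f)$ by $O(e^{2\kappa n})$ discs of radius $re^{-\kappa n}/8$. Then $x$ lies in one of these discs on which $f^n$ is injective. By (2.2), this has probability $O(e^{2\kappa n}\Lambda^{-n})\to0$. This proves (a).

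For a Brownian path in $U$ started at $w$, let $h_\delta(w)$ be the probability that the property in (b) fails. The event depends only on the tails, so $h_\delta$ is harmonic. Every nonempty open set contains a disc, so $h_\delta(a)\to0$ as $\delta\to0$. Harnack's inequality makes this convergence uniform at the points $f^n(z_0)$, $n\geqslant s_0$. □

We say that $U$ has a *free analytic arc* if some conformal embedding of the unit disc $\mathbb D$ sends the upper half-disc into $U$ and the real diameter into $\partial U$.

**Lemma 2.3.** *If $U$ has a free analytic arc, then $J(f)$ lies in a circle.*

**Proof.** Let $\pi:\mathbb D\to U$ be a universal covering with $\pi(0)=a$. Lift $f$ to $\Phi:\mathbb D\to\mathbb D$ with $\pi\circ\Phi=f\circ\pi$ and $\Phi(0)=0$. Then $|\Phi'(0)|<1$.

Let $\mathcal A$ be the union of the open arcs of $\partial\mathbb D$ across which $\pi$ extends meromorphically with boundary values in $J(f)$. Lift the embedding of the half-disc to $\mathbb D$. The modulus of the lift tends to $1$ on the diameter, so it extends there by reflection, with nonzero derivative. Hence $\mathcal A\neq\emptyset$.

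Similarly, $|\Phi|\to1$ at $\mathcal A$, so $\Phi$ extends across $\mathcal A$. The boundary Schwarz lemma [13] gives

$$|\Phi'|\geqslant\frac{2}{1+|\Phi'(0)|}>1\quad\text{on }\mathcal A.$$

The local identity $\pi=f\circ\pi\circ\Phi^{-1}$ shows that $\Phi(\mathcal A)\subset\mathcal A$. If $\mathcal A\neq\partial\mathbb D$, a longest component of $\mathcal A$ would be mapped onto a longer arc in $\mathcal A$. Thus $\mathcal A=\partial\mathbb D$.

It follows that $\pi$ has finite fibres, so $U$ is simply connected, and that $\partial U=\pi(\partial\mathbb D)$ has finite length. By Przytycki's theorem [14], the boundary of a simply connected immediate attracting basin has Hausdorff dimension greater than one, unless $f$ is conjugate to a finite Blaschke product or is a quotient of one by a rational map of degree two. In both exceptional cases, $J(f)$ lies in a circle. □

The next lemma is a one-sided version of Levin's theorem on symmetries of Julia sets. The idea of rescaling at a repelling point comes from [9].

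**Lemma 2.4.** *Suppose that $J(f)$ does not lie in a circle. Let $D$ be a disc and $\Omega$ a component of $D\cap U$. Let $\theta$ be an inverse branch of some $f^s$, $s\geqslant1$, on $D$, with $\overline{\theta(D)}\subset D$ and $\theta(\Omega)\subset\Omega$. Let $X\subset\mathbb C$ be closed, and let $H_k:D\to\mathbb C$ be univalent maps with*

$$H_k(\Omega)\cap X=\emptyset,\qquad H_k(D\cap\partial\Omega)\subset X. \tag{2.3}$$

*If $H_k$ converges locally uniformly to a univalent map $H$, then $H_k=H$ for all large $k$.*

**Proof.** The map $\theta$ has an attracting fixed point. We use its Koenigs coordinate, which is univalent on $D$, and keep the names $D$ and $\Omega$. Thus $\theta(z)=z/\lambda$ with $|\lambda|>1$. The inverse coordinate extends to a meromorphic function $\Pi$ on $\mathbb C$ with $\Pi(\lambda z)=f^s(\Pi(z))$.

The closed set $Y=\Pi^{-1}(J(f))$ satisfies $\lambda Y=Y$, and $0$ is a nonisolated point of it. The sets $\lambda^j\Omega$ increase with $j$, and $\lambda^j\Omega$ is a component of $\lambda^jD\setminus Y$. Their union $\widetilde\Omega$ is therefore a component of $\mathbb C\setminus Y$, and $\Pi(\widetilde\Omega)\subset U$.

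Suppose, after passing to a subsequence, that $H_k\ne H$ for all $k$. By Hurwitz's theorem, $H$ also satisfies (2.3). The maps $K_k=H^{-1}\circ H_k$ and their inverses tend to the identity on compact subsets of $D$. For large $k$, the connected sets $K_k^{\pm1}(\Omega/\lambda)\subset D$ meet $\Omega$, and they miss $\partial\Omega$ by (2.3). Hence

$$K_k^{\pm1}(\Omega/\lambda)\subset\Omega. \tag{2.4}$$

We now choose maps $E_i(z)=\lambda^{j_i}K_{k_i}(\lambda^{-j_i}z)$, with $j_i\to\infty$, such that

$$E_i(z)=z+t_i\big(z^\nu+o(1)\big),\qquad 0\neq t_i\to0, \tag{2.5}$$

locally uniformly in $\mathbb C$, for a fixed integer $\nu\geqslant0$. There are three cases.

1. Suppose that $K_k(0)\ne0$ infinitely often. Let $\eta_k\to0$ bound both $|K_k(0)|$ and $|K_k'-1|$ on a fixed neighbourhood of $0$. Choose $j$ with $\sqrt{\eta_k}\leqslant|\lambda^jK_k(0)|<|\lambda|\sqrt{\eta_k}$. Then (2.5) holds with $\nu=0$ and $t=\lambda^jK_k(0)$.
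2. Suppose that $K_k(0)=0$ and $K_k'(0)\ne1$ infinitely often. Take $\nu=1$, $t=K_k'(0)-1$, and $j$ so large that $\lambda^{-j}=o(t)$.
3. Otherwise, fix a large $k$ with $K_k(z)=z+cz^\nu+\cdots$, where $c\ne0$ and $\nu\geqslant2$. Let $j\to\infty$ and take $t=c\lambda^{-j(\nu-1)}$.

We may assume that $t_i/|t_i|\to\tau$. Then $E_i$ is a consistent one-step scheme, with step $|t_i|$, for the equation $\dot z=\tau z^\nu$.

Let $z(t)$, $0\leqslant t\leqslant t_*$, be a solution with $z(0)\in\widetilde\Omega$, and let $\Delta\subset\widetilde\Omega$ be a small closed disc about $z(0)$. For large $i$, the sets $E_i^m(\Delta)$, $0\leqslant m\leqslant t_*/|t_i|$, stay in a fixed bounded set, and hence in $\lambda^{j_i-1}D$. Each of them meets its predecessor.

They all lie in $\lambda^{j_i-1}\Omega$. This is true for $m=0$. If it is true for one set, the next misses $Y$ by (2.4), and so lies in the same component of $\lambda^{j_i-1}D\setminus Y$.

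The last iterate converges on $\Delta$ to the time-$t_*$ map. By Hurwitz's theorem, its image contains $z(t_*)$ for large $i$. Thus $z(t_*)\in\widetilde\Omega$. The same argument with $E_i^{-1}$ applies to negative times.

Since $Y\neq\{0\}$, the domain $\widetilde\Omega$ has a boundary point other than $0$. Take a square about it, in a conformal coordinate in which the flow is horizontal. The part of $\widetilde\Omega$ in the square is a nonempty proper open union of horizontal segments. So it contains a strip with one side in $\partial\widetilde\Omega\subset Y$. Applying $\Pi$ near a noncritical point of this side gives a free analytic arc of $U$, contrary to Lemma 2.3. □

**Theorem 2.1.** *Let $f$ and $g$ be rational maps of degree at least two with a common attracting fixed point $a$. Suppose that $J(f)$ does not lie in a circle. Then the following are equivalent:*

(i) *for some disc $W$ meeting $J(f)$, the sets $W\cap B_f(a)$ and $W\cap B_g(a)$ have a common component;*

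(ii) *there are iterates $F=f^k$ and $G=g^l$, with $k,l\geqslant1$, such that*

$$F\circ G=F\circ F,\qquad G\circ F=G\circ G; \tag{2.6}$$

(iii) *$B_f(c)=B_g(c)$ for every common attracting fixed point $c$.*

**Proof.** Relation (2.6) gives $F\circ G^j=F^{j+1}$ and $G\circ F^j=G^{j+1}$, so (ii) implies (iii). Clearly (iii) implies (i). Assume (i), and let $\Omega_0$ be the common component. Choose coordinates with $\infty\in\Omega_0$. Note that $W\cap\partial\Omega_0\subset J(f)\cap J(g)$.

*Step 1: common scales.* The set $W\cap\partial\Omega_0$ is not polar. Otherwise its complement in $W$ would be connected, and hence equal to $\Omega_0$. Then $W\cap J(f)$ would be polar, although an iterate of $f$ maps it onto the nonpolar set $J(f)$.

Start $\beta$ in $\Omega_0$. With some probability $p_0>0$, it first leaves $\Omega_0$ at a point $x$ of a fixed compact subset of $W$. On this event, $x$ is the stopping point for both $f$ and $g$.

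Choose $L\geqslant1$ with $|f'|\leqslant e^L$ on $J(f)$ and $|g'|\leqslant e^L$ on $J(g)$. Let $\kappa$ serve in Lemma 2.2 for both maps, and choose $\varepsilon$ with

$$3\varepsilon+16L\varepsilon/\kappa<p_0.$$

Take a common $r$ in that lemma, put $\rho=e^{-L}r/100$, and take the corresponding $\delta$ for $f$.

Call a time *good* if (a) holds at that time for both maps and (b) holds for $f$. For large $n$, the expected number of bad times in $[1,n]$ is at most $4\varepsilon n$. By Markov's inequality, the event above contains a path for which $n$ is good and at most $\kappa n/(4L)$ times in $[1,n]$ are bad.

For this path and $1\leqslant j\leqslant\kappa n/L$, let $n_j$ and $m_j$ be the first times at which $|(f^t)'(x)|$ and $|(g^t)'(x)|$, respectively, reach $e^{jL}$. Then $j\leqslant n_j,m_j\leqslant n$, and

$$e^{jL}\leqslant|(f^{n_j})'(x)|,\ |(g^{m_j})'(x)|<e^{(j+1)L}. \tag{2.7}$$

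Both sequences are strictly increasing. Hence there are at least $\kappa n/(2L)-1$ indices $j$ for which $n_j$ and $m_j$ are both good. We call these indices *matched*.

*Step 2: two transition maps coincide.* For a matched index, put $y_j=f^{n_j}(x)$, and let $\psi_j$ be the inverse branch given by (a). By (2.7) and Koebe's theorems, $\psi_j(D(y_j,6\rho))$ lies in the image of the corresponding inverse branch of $g^{m_j}$. Therefore

$$H_j=g^{m_j}\circ\psi_j$$

is univalent on $D(y_j,6\rho)$. Its values lie within distance $r$ of $J(g)$, and $|H_j'(y_j)|\geqslant e^{-L}$.

Fix a sufficiently fine finite net in a neighbourhood of $J(f)$. Assign to each matched index a pair $(y,w)$ of net points, with $|y-y_j|<\rho$ and with $w$ in the component described in (b). There are finitely many pairs. Letting $n\to\infty$, we find one pair that occurs arbitrarily many times along single paths. Fix it, put $D=D(y,4\rho)$, and let $\Omega$ be the component of $D\cap U$ containing $w$. For every index with this pair, $D\subset D(y_j,5\rho)$, and $\Omega$ contains a tail of $f^{n_j}\circ\beta$.

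Take two such indices $j<j'$ on one path, and put $\theta=f^{n_j}\circ\psi_{j'}$. This is an inverse branch of $f^{n_{j'}-n_j}$, with

$$\theta(y_{j'})=y_j,\qquad |\theta'(y_{j'})|\leqslant e^{-(j'-j-1)L}.$$

For large $j'-j$, Koebe's theorem gives $\overline{\theta(D)}\subset D$. The connected set $\theta(\Omega)\subset D\cap B_f(a)$ contains a tail of $f^{n_j}\circ\beta$, so $\theta(\Omega)\subset\Omega$.

Next take a sequence of indices $j\to\infty$ with the chosen pair, allowing the path to vary. For large $j$, we have $\psi_j(D)\subset W$. The connected set $\psi_j(\Omega)\subset W\cap B_f(a)$ contains a tail of $\beta$. Thus

$$\psi_j(\Omega)\subset\Omega_0,\qquad \psi_j(D\cap\partial\Omega)\subset W\cap\partial\Omega_0.$$

So $H_j$ satisfies (2.3) with $X=J(g)$. A subsequence converges on $D$ to a univalent map. By Lemma 2.4, this subsequence is eventually constant.

*Step 3: the functional equations.* The graph of $H_j$ lies in the irreducible algebraic curve $\{(f^{n_j}(z),g^{m_j}(z)):z\in\widehat{\mathbb C}\}$. Two such curves containing the same graph are equal. Since $n_j,m_j\to\infty$, there are positive integers $n,m,k,l$ such that

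$$\Gamma=\{(f^n(z),g^m(z)):z\in\widehat{\mathbb C}\}$$

is invariant under $(f^k,g^l)$. By Lüroth's theorem, $\Gamma$ has a birational parametrization $(A_1,A_2)$. Hence there are rational maps $P$ and $Q$ with

$$f^n=A_1\circ P,\quad g^m=A_2\circ P,\quad A_1\circ Q=f^k\circ A_1,\quad A_2\circ Q=g^l\circ A_2. \tag{2.8}$$

The finite set $A_1^{-1}(a)\cap A_2^{-1}(a)$ contains $P(a)$ and is mapped into itself by $Q$. Replace $P$ by a suitable $Q^i\circ P$ and $Q$ by an iterate, adjusting $n,m,k,l$. We may then assume that $Q$ fixes $t_0=P(a)$. By (2.8), the local degree $M$ of $Q$ at $t_0$ equals those of $f^k$ and $g^l$ at $a$.

If $M=1$, all the germs in (2.8) are invertible, and $f^k=P^{-1}\circ Q\circ P=g^l$ near $a$. This gives (2.6).

If $M\geqslant2$, let $\varphi_f,\varphi_g,\varphi_Q$ be Böttcher coordinates. Comparison of Taylor coefficients shows that a nonzero germ $h$ with $h(0)=0$ and $h(t^M)=h(t)^M$ is a power of $t$ times a root of unity. So $\varphi_f\circ A_1$ and $\varphi_g\circ A_2$ are powers of $\varphi_Q$ times roots of unity. Composing with $P$, we find that a power of $\varphi_f$ equals a power of $\varphi_g$. Both have a simple zero at $a$, so $\varphi_g=\xi\varphi_f$ for a root of unity $\xi$.

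In the coordinate $w=\varphi_f$, we therefore have

$$f^{ki}(w)=w^{M^i},\qquad g^{li}(w)=\xi^{M^i-1}w^{M^i}.$$

Choose $i\geqslant1$ with $M^{2i}\equiv M^i$ modulo the order of $\xi$. These two iterates satisfy (2.6) near $a$, and hence everywhere. □

**Theorem 2.2.** *Let $p$ have at least three distinct roots, and let $f$ and $g$ be methods for $p$. Then exactly one of the following holds.*

(i) *Relation* (2.6) *holds for some iterates, and $B_f(c)=B_g(c)$ for every root $c$.*

(ii) *Every disc meeting $J(f)$ contains a nonempty open set on which $f$ converges to one root and $g$ does not converge to that root. The same is true with $f$ and $g$ interchanged.*

**Proof.** Each Fatou set has at least three components, so neither Julia set lies in a circle. If (ii) fails, Lemma 1.1 and Theorem 2.1 give (i). The two cases clearly exclude each other. □

**Remark.** Suppose that $f$ and $g$ have orders $u,v\geqslant2$ at a root, with asymptotic error constants $C_f$ and $C_g$. Comparing leading terms in (2.6) gives

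$$u^k=v^l,\qquad |C_f|^{1/(u-1)}=|C_g|^{1/(v-1)}. \tag{2.9}$$

So a violation of (2.9) at a single root is enough to establish case (ii).

## 3. Rigidity of Newton's method (1.2)

In this section, $p$ has degree $d\geqslant3$ and simple roots $a_1,\dots,a_d$. Let $U_j$ be the immediate basin of $a_j$ for $N$. The only fixed point of $N$ other than the roots is $\infty$. It is repelling, and it is the endpoint of an arc in each $U_j$ (see [7]).

**Lemma 3.1.** *If $R$ is a method for $p$, and iterates of $N$ and $R$ satisfy* (2.6), *then $R=N^j$ for some $j\geqslant1$.*

**Proof.** By Theorem 2.1, each $U_i$ is also an immediate basin of $R$. Since $N^k\circ R^l=N^{2k}$, the map $R$ is injective near $\infty$.

Take short arcs $\gamma_i\subset U_i$, $i=1,2,3$, ending at $\infty$. Their images $R(\gamma_i)\subset U_i$ end at $R(\infty)$, in the same cyclic order. Suppose that $R(\infty)\neq\infty$. Joining $\gamma_i$ to $R(\gamma_i)$ inside $U_i$, we obtain three simple arcs from $\infty$ to $R(\infty)$ with disjoint interiors. On the sphere, three such arcs have opposite cyclic orders at their two ends. This contradiction shows that $R(\infty)=\infty$.

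We can now cancel the invertible germ $N^k$ at $\infty$, obtaining $R^l=N^k$. Thus $R$ commutes with $N^k$. It is therefore linear in the Koenigs coordinate of $N$ at $\infty$, and so it commutes with $N$.

Since $\deg p''<d$, there is a root at which $p''\ne0$. In a Böttcher coordinate there, $N(w)=w^2$ and $R(w^2)=R(w)^2$. Hence $R(w)=w^v$ with $v^l=2^k$. It follows that $v=2^j$ and $R=N^j$. □

**Theorem 3.1.** *Let $p$ have degree at least three and simple roots, and let $R$ be a method for $p$ that is not an iterate of $N$. Then every disc meeting $J(N)$ contains a nonempty open set on which Newton's method converges to one root and $R$ does not converge to that root.*

**Proof.** Combine Theorem 2.2 and Lemma 3.1. □

Now let $p$ be real, with real roots $a_1<\dots<a_d$. The zeros $s_j\in(a_j,a_{j+1})$ of $p'$ are simple poles of $N$. For $2\leqslant j\leqslant d-1$, the interval $(s_{j-1},s_j)$ contains exactly one zero $c_j$ of $p''$.

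We recall some facts that go back to Barna [2]. We have $N'=pp''/(p')^2$, and $pp''<0$ at every $s_j$. Thus, between $a_1$ and $a_d$, the map $N$ increases on the segments joining $c_j$ to $a_j$, and decreases elsewhere. Points of such a segment converge monotonically to $a_j$, so the segment lies in $U_j$.

All critical points of $N$ are therefore real and attracted to roots. Hence $N$ is hyperbolic, its Fatou set is the union of the root basins, and all other cycles are repelling. The basins are dense in $\mathbb R$, because an interval in $J(N)$ would be expanded without folding until it covered a root.

**Lemma 3.2.** *If the roots are real and simple, then $\partial U_1\subset\partial U_2$.*

**Proof.** Let $\mathbb H^\pm$ be the upper and lower half-planes. The domain $U_j$ is symmetric about $\mathbb R$, so $U_j^+=U_j\cap\mathbb H^+$ is connected. All critical values are real. Thus $N$ has $d$ inverse branches on $\mathbb H^+$, each with image in one half-plane.

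For large $y>0$, one preimage of $iy$ is near $\infty$ and lies in $\mathbb H^+$. The others are near the finite poles and lie in $\mathbb H^-$. So exactly one branch, $\psi_0$, has its image in $\mathbb H^+$. Since $a_j$ is critical, some points of $U_j^+$ near $a_j$ are mapped into $U_j^+$. By connectedness, $\psi_0(U_j^+)\subset U_j$.

Along the interval $(a_1,\min\{a_2,c_2\})$, including its pole, $N$ is an orientation-reversing local diffeomorphism into $\mathbb R\cup\{\infty\}$. The points just below this interval therefore lie in the image of a single branch $\psi_1:\mathbb H^+\to\mathbb H^-$. The interval meets both $U_1$ and $U_2$, so $\psi_1(U_j^+)\subset U_j$ for $j=1,2$. The conjugate branches have the same properties on $\mathbb H^-$.

The only critical point in $U_1$ is the simple critical point $a_1$. So $N|_{U_1}$ is conjugate to $w^2$, and the conjugacy $\mathbb D\to U_1$ extends continuously to the boundary by hyperbolicity. In particular, the branches above give both preimages in $U_1$ of every nonreal point of $U_1$.

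Fix $w_j\in U_j^+$ for $j=1,2$, and let $x\in\partial U_1$. There are points $z_n\in U_1$ with $N^n(z_n)=w_1$ and $z_n\to x$. Write $z_n=\Psi_n(w_1)$, where $\Psi_n$ is a composition of the branches above. Then $\Psi_n(w_2)\in U_2$.

The maps $\Psi_n$ omit $\mathbb R$, so they form a normal family on $\mathbb H^+$. Every limit sends $U_1^+$ into the nowhere dense set $\partial U_1$, and is therefore the constant $x$. Hence $\Psi_n(w_2)\to x$. □

**Theorem 3.2.** *Let $p$ have degree at least three, with all roots real and simple, and let $R$ be a method for $p$. If $R$ converges to some root from every complex starting point in $U_1\cup U_2$, then $R$ is an iterate of $N$.*

**Proof.** The basins of $R$ are open and disjoint, so $U_j\subset B_R(a_j)$ for $j=1,2$. By Lemma 3.2, $\partial U_1$ misses $B_R(a_1)$. Thus $U_1$ is a component of $B_R(a_1)$, and Theorem 2.1 and Lemma 3.1 apply. □

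**Corollary 3.1.** *Fix $d\geqslant3$, and let $R_p(z)$ be a rational function of $z$ and of the coefficients of a monic polynomial $p$ of degree $d$. Suppose that, for all $p$ in a nonempty open set of real polynomials with $d$ distinct real roots, $R_p$ is a method for $p$ and converges to some root from every complex point from which Newton's method does. Then $R_p=N_p^j$ identically, for one $j\geqslant1$.*

**Proof.** Theorem 3.2 gives an exponent $j$ for each such $p$. One exponent occurs on a set of coefficients of positive measure in $\mathbb R^d$. A rational identity valid on such a set holds identically. □

Finally, we compare real starting points only.

**Theorem 3.3.** *Let $p$ have degree at least three, with all roots real and simple. Let $R$ be a method for $p$ with real coefficients that is not an iterate of $N$. Then there is an open real interval on which Newton's method converges to one root and $R$ does not converge to that root.*

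**Proof.** Suppose that there is no such interval. Since the Newton basins are dense in $\mathbb R$, the sets $B_N(a_j)\cap\mathbb R$ and $B_R(a_j)\cap\mathbb R$ then have the same closure $C_j$ in $\mathbb R\cup\{\infty\}$. Both maps send $C_j$ into itself. Where they are locally injective, they also preserve its complement.

Let $I=(q,q')$ be the component of $\mathbb R\setminus\bigcup_{j\ne2}C_j$ containing $a_2$. Under either map, the image of $I$ is connected, contains $a_2$, and misses the basins of the other roots. So both maps send $\overline I$ into itself and $\{q,q'\}$ into itself. In particular, $\overline I\subset(s_1,s_2)$, and $N$ interchanges $q$ and $q'$.

Since $c_2\in I$, the map $N$ sends $(s_1,q]$ decreasingly onto $[q',\infty)$, and $[q',s_2)$ decreasingly onto $(-\infty,q]$. So $N^2$ has an increasing inverse branch from $(-\infty,q]$ into $(s_1,q]$. All fixed points of this branch are attracting. Hence $q$ is the only one, and it attracts the whole half-line. That half-line meets the basins of both $a_1$ and $a_d$. Therefore both real basins accumulate at $q$ from the left, and at $q'$ from the right.

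The map $R^2$ fixes one of the two endpoints, which lies in $J(R)$. Thus $h=R^4$ has multiplier $\mu\geqslant1$ there. Take a real Koenigs coordinate at this point in which $N^2(x)=\lambda x$, $\lambda>1$, and in which the two basins accumulate from the positive side. Near $0$, the set $C_d$ agrees with a closed set $C\subset\mathbb R$ satisfying $\lambda C=C$. This set has a bounded complementary interval $(b,b')$ with $b>0$.

For large $k$, the map $h_k(x)=\lambda^kh(\lambda^{-k}x)$ sends $(b,b')$ onto a complementary interval of $C$. These intervals converge to $(\mu b,\mu b')$, and distinct complementary intervals are disjoint. So $h_k(b)=\mu b$ for all large $k$. The identity theorem gives $h(x)=\mu x$. Here $\mu>1$, since $R^4$ is not the identity.

The positive scalings preserving $C$ form a closed proper subgroup of $(0,\infty)$, which is cyclic. Hence $\mu^l=\lambda^k$ for some $k,l\geqslant1$, and $R^{4l}=N^{2k}$. By Lemma 3.1, $R$ is an iterate of $N$, a contradiction. □

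## 4. Examples

**Example 4.1.** Let $p$ be quadratic with distinct roots $t^*$ and $t^{**}$, like the majorant in [20]. In the coordinate $w=(z-t^*)/(z-t^{**})$,

$$N(w)=w^2,\qquad S(w)=w^3,\qquad T(w)=w^3\,\frac{w+2}{2w+1}.$$

The maps $N$ and $S$ have the same basins, although (2.9) fails. So the circle must be excluded in Theorem 2.1, and three roots are needed in Theorem 2.2. Scheme (1.3) loses starting points even here, since it sends $w=-1/2$ to the other root.

**Example 4.2.** Let $p$ have degree at least three and simple roots. Choose a root $a$ with $c=p''(a)/(2p'(a))\ne0$. The orders of $N,T,S$ at $a$ are $2,3,3$, and their error constants are $c,2c^2,c^2$. Every pair violates (2.9), so case (ii) of Theorem 2.2 holds for every pair. In Table 1, one starting point leads the three methods to three different roots.

Table 1
Solving $x^3-x=0$ with $x_0=0.46$

| Method | $x_1$ | $x_2$ | Limit |
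|---|---|---|---|
| (1.2) | $-0.533$ | $2.053$ | $1$ |
| (1.3) | $0.512$ | $-4.577$ | $-1$ |
| (1.4) | $-0.024$ | $-1.6\times10^{-8}$ | $0$ |

**Example 4.3.** The area lost in Theorem 3.1 has no positive lower bound independent of the method. Let $R_k=S\circ N^k$, and let $\Delta$ be a small disc about a root $a$ on which both $N$ and $S$ contract. Then $B_{R_k}(a)$ contains $N^{-k}(\Delta)$, and the latter sets increase to $B_N(a)$. The spherical area lost by $R_k$ therefore tends to zero. It is positive for every $k$, because $R_k$ has order $3\cdot2^k$ at a root where $N$ has order two.

## 5. Conclusions

Unless the Julia set lies in a circle, one piece of one attracting basin determines a rational map with that fixed point up to the relation (2.6). For polynomials with at least three distinct roots, a rational method therefore cannot enlarge the basins of another without losing an open part of them. For simple roots and degree at least three, the only way to raise Newton's order while keeping all its basins is to repeat Newton's step. The agreement of (1.2) and (1.4) on the majorant in [20] is thus special to degree two.

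These results do not cover transcendental equations, methods with memory or nonrational safeguards. We also leave open whether convergence to an arbitrary root, from every point where Newton's method succeeds, forces $R=N^j$ for each individual polynomial of degree at least three with simple complex roots.
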